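# Private Release of Unboundedly Many Adaptive Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolov and Tang recently gave a differentially private mechanism that answers $m$ adaptively chosen linear queries $Q$, over a universe of size $N$, with error roughly $\gamma_2(Q)\log^3N\log^2m$. We remove the dependence on the number of queries. Let $\omega(Q)$ be the expected maximum error of the best offline factorization mechanism. For fixed privacy parameters, our mechanism answers an infinite adaptive sequence of counting queries with error
$$O\big(\omega(Q)\sqrt{\log N}+\gamma_2(Q)\log N\big)=O(\omega(Q)\log N),$$
where $Q$ consists of the queries asked so far. The result extends to real-valued queries. It follows that, when the dataset size is unrestricted, the optimal errors for offline and adaptive counting queries differ by a factor poly-logarithmic in $N$ alone. We also show that the term $\omega(Q)\sqrt{\log N}$ is necessary, even for oblivious analysts. The mechanism combines an online factorization that controls Gaussian width, a private test with sub-Gaussian accuracy, and a majorizing measure built online.

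## 1 Introduction

Differential privacy [DMNS06] limits the influence of any one person on the result of an analysis. A dataset is a finite sequence of points of the universe $[N]$. Two datasets are *neighbors* if they differ by the insertion or deletion of a point.

**Definition (Differential privacy).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(h)\in S]\le e^\varepsilon\Pr[\mathcal M(h')\in S]+\delta$ for all neighbors $h,h'$ and all events $S$.

An interactive mechanism must answer each query before it sees the next, and the analyst may choose that next query using the earlier answers. We ask how much accuracy this costs, compared with knowing all the queries in advance, and whether the cost must grow as the interaction continues.

### Linear Queries

We identify a dataset with its histogram $h\in\mathbb Z_{\ge0}^N$. A *linear query* is a vector $q\in\mathbb R^N$, and its answer is $\langle q,h\rangle$. It is a *counting query* if $q\in\{0,1\}^N$. We write $Q_t$ for the matrix with rows $q_1,\dots,q_t$.

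Exponentially long query sequences arise naturally. An analyst may want a contingency table that is accurate in $\ell_1$, or a covariance matrix that is accurate in operator norm. Up to a constant factor, a request for a $d$-dimensional vector in a given norm amounts to $2^{O(d)}$ linear queries, one for each point in a net of the dual unit ball. A factor of $\log m$ in the error is then a factor of $d$.

### Factorization Mechanisms

A factorization mechanism [LMHMR15, ENU20] writes $Q=LR$, where the columns of $R$ have Euclidean norm at most 1. It releases $Qh+\sigma Lg$, where $g$ is a standard Gaussian vector and $\sigma$ depends only on $\varepsilon$ and $\delta$. Two quantities describe the best such mechanism:
$$\gamma_2(Q)=\min_{\substack{Q=LR\\ \|R\|_{1\to2}\le1}}\|L\|_{2\to\infty},\qquad\qquad \omega(Q)=\inf_{\substack{Q=LR\\ \|R\|_{1\to2}\le1}}\mathbb E\|Lg\|_\infty .$$
The first measures the largest standard deviation of an answer, and the second measures the expected maximum error. For $m$ queries,
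$$\gamma_2(Q)\lesssim\omega(Q)\lesssim\gamma_2(Q)\sqrt{\log 2m}.\tag{1}$$

Nikolov, Tang and Ullman [NTU26] computed factorizations online, and used them to answer obliviously chosen queries. Nikolov and Tang [NT26] extended this to adaptive queries. For $\varepsilon\le1$, any $c>0$, and failure probability $\beta$, their error bound is of order
$$\gamma_2(Q)\,\log^{\frac12+c}\!\Big(\frac{\gamma_2(Q)}{\|q_1\|_\infty}\Big)\log^3N\cdot\frac{\log m\sqrt{\log(1/\delta)}+\sqrt{\log m}\,\log(1/\delta)}{\varepsilon}\cdot\log\frac m\beta.\tag{2}$$
The resulting competitive ratio is poly-logarithmic in $N$ only while $m$ is quasi-polynomial in $N$.

One cannot simply delete $m$ from (2). The workload of all counting queries has $\gamma_2\le\sqrt N$, but requires error $\Omega(N)$ [DN03]. A bound without $m$ therefore needs a benchmark such as $\omega(Q)$.

### Our Results

**Theorem 1.1 (Main Upper Bound, Informal; full version in Section 5.5).** For fixed privacy parameters, there is a private mechanism that, with high probability, answers every query $q_t$ in an infinite adaptive sequence of counting queries with error
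$$O\big(\omega(Q_t)\sqrt{\log N}+\gamma_2(Q_t)\log N\big).$$

By (1), the mechanism is $O(\log N)$-competitive with the best offline factorization mechanism at all times. The full version covers real-valued queries, and improves on (2) by at least a factor of order $\log^2N$ for every $m\ge2$.

For long sequences the gain can be polynomial. Take $N=d+d^2$. Ask all subsets of the first $d$ points, and the rows of a $0/1$ Hadamard matrix on the other $d^2$ points. Then $\gamma_2=\Theta(d)$, $\omega=O(d\sqrt{\log d})$ and $\log m=\Theta(d)$. The bound (2) exceeds $N^{3/2}$, and even the usual offline bound $\gamma_2\sqrt{\log m}$ is of order $N^{3/4}$. Theorem 1.1 gives $O(\sqrt N\log N)$.

Corollary 5.7 shows that the mechanism is also $\operatorname{polylog}(N)$-competitive with *arbitrary* offline private mechanisms. Thus the answer given in [NT26] to the separation question of Bun, Steinke and Ullman [BSU17], for large datasets, holds for any number of queries.

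The mechanism has three parts.

1. It maintains a matrix $X$ for which Gaussian noise of covariance $X^{-1}$ would have small expected maximum error. Multiplicative weights on the universe keep the privacy cost of each point logarithmic.
2. It checks estimates with an exponential mechanism that either accepts the estimate or announces a correction. A check given a share $p$ of a fixed budget has error about $\sqrt{\log(1/p)}$, where a Laplace test would give $\log(1/p)$.
3. This square root makes chaining possible. Each query is written as a sum of averaged differences of queries seen so far, and the budget shares come from a majorizing measure built greedily.

**Theorem 1.2 (Main Lower Bound, Informal; full version in Section 4).** Let $\sqrt{\log N}\le W\le N^{1/7}$. Every private online mechanism has error $\Omega(W\sqrt{\log N})$ on some oblivious sequence of linear queries with $\gamma_2(Q)=O(1)$ and $\omega(Q)=O(W)$.

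So, for fixed small privacy parameters, our upper bound is optimal up to a constant throughout this range, and adaptive analysts are no harder there than oblivious ones.

Two gaps remain. When $\omega(Q)\ll\gamma_2(Q)\sqrt{\log N}$, we do not know whether the second term of the upper bound is needed. Also, our upper bound scales with $\log(1/\delta)$, and our lower bound with its square root. We work with exact real arithmetic and Gaussian integrals, and make no claim about running time.

### Related Works

The closest works are [NTU26] and [NT26]. From the latter we take the overall plan of pairing an online factorization with a public estimate that is corrected when a private test fails. That style of correction goes back to [HR10, GRU12]. We use neither paper's algorithm as a subroutine. Over an infinite universe, some dependence on $m$ is unavoidable, already for threshold queries [CLNSS24].

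Charging privacy only to selected outcomes, and separately to each individual, comes from [KMS21, FZ21, CL23]. Our test is an instance of the exponential mechanism [MT07]. The quantity $\omega$, and its duality with the Schatten $2/3$ quasi-norm, were studied offline by Dadush, Nikolov, Talwar and Tomczak-Jaegermann [DNTT18]. Our online use of matrix roots resembles full-matrix AdaGrad [DHS11]. Chaining through averages over balls is classical, and we rely on Talagrand's majorizing measure theorem [Tal14].

The lower bound combines the halving adversary from online load balancing [ANR95] with a correlation attack and group privacy, as in [BUV14, SU16]. It draws the histogram from a very wide distribution, as in [BDKT12, NT26].

## 2 Preliminaries

### 2.1 Notational Conventions

Throughout, $N\ge2$ and $g$ is a standard Gaussian vector. The notation $a\lesssim b$ means $a=O(b)$ with an absolute constant. The norms $\|R\|_{1\to2}$ and $\|L\|_{2\to\infty}$ are the largest Euclidean norms of a column and of a row, and $\|\cdot\|_{S_p}$ is the Schatten (quasi-)norm. For a failure probability $\beta\le1/2$ we set
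$$\ell=\ln(N/\beta)\ge1.$$
For $X\succ0$ we write $|v|_X=(v^TX^{-1}v)^{1/2}$. By Cauchy–Schwarz,
$$\|v\|_\infty\le|v|_X\qquad\text{whenever }X_{jj}\le1\text{ for all }j.\tag{3}$$

### 2.2 Matrices and Gaussian Processes

We use the following standard facts [Bha97]. Let $0<a\le1$ and $G,G'\succ0$.

- If $G\preceq G'$, then $G^a\preceq G'^a$ and $G^{-a}\succeq G'^{-a}$.
- By concavity, $\operatorname{tr}G'^a-\operatorname{tr}G^a\ge a\operatorname{tr}(G'^{a-1}(G'-G))$.
- For all matrices $Y,Z$, Hölder's inequality gives $\|YZ\|_{S_{2/3}}\le\|Y\|_{S_2}\|Z\|_{S_1}$.

Suppose $Q=LR$ and $X\succeq R^TR$ is invertible. Then $QX^{-1}Q^T\preceq LL^T$, so for every seminorm,
$$\mathbb E\|QX^{-1/2}g\|\le\mathbb E\|Lg\|.\tag{4}$$

**Theorem 2.1 (Majorizing measure theorem [Tal14, Chapter 2]).** Every finite subset $T$ of a Euclidean space has successively refining partitions $\mathcal P_0=\{T\},\mathcal P_1,\dots$ with $|\mathcal P_n|\le2^{2^n}$ such that, for every $q\in T$,
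$$\sum_{n\ge0}2^{n/2}\operatorname{diam}P_n(q)\lesssim\mathbb E\max_{v\in T}\langle v,g\rangle .$$
Here $P_n(q)$ is the cell of $\mathcal P_n$ containing $q$.

### 2.3 Interactive Differential Privacy

An *oblivious* analyst fixes the queries in advance. An *adaptive* analyst chooses $q_t$ after seeing the answers $o_1,\dots,o_{t-1}$. An interactive mechanism is private if its transcript is private for every analyst of the type considered. Zero queries are answered by 0 and otherwise ignored, so $q_1\ne0$.

We use group privacy in the following form: if $\|h-h'\|_1\le n_0$, then
$$\Pr[\mathcal M(h)\in S]\le e^{n_0\varepsilon}\big(\Pr[\mathcal M(h')\in S]+\delta/\varepsilon\big).\tag{5}$$

## 3 Online Factorization for Maximum Error

This section is deterministic and involves no private data. We maintain a matrix $B\succ0$ and a matrix of weights $D=\operatorname{diag}(d_1,\dots,d_N)\succ0$. They determine
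$$X=D^{-1/2}(D^{1/2}BD^{1/2})^{1/3}D^{-1/2},\qquad A=XDX,\qquad F=\operatorname{tr}(DX).\tag{6}$$
Note that $B=AX^{-1}A$, and that $B=D^2$ gives $X=I$. The matrix $X$ plays the role of $R^TR$. Primes denote values after an update.

**Lemma 3.1 (Raising weights).** If $D$ increases and $B$ is fixed, then $X'\preceq X$, $A'\preceq A$ and $F'\ge F$. If the update doubles a single weight $d_j$, and $X_{jj}>1$, then $F'-F\ge d_j/6$.

*Proof.* Let $G=B^{1/2}DB^{1/2}$. A singular value decomposition of $D^{1/2}B^{1/2}$ gives
$$X=B^{1/2}G^{-2/3}B^{1/2},\qquad A=B^{1/2}G^{-1/3}B^{1/2},\qquad F=\operatorname{tr}G^{1/3}.$$
The first claim follows from $G'\succeq G$. For the second, $G'\preceq2G$ implies $X'\succeq X/2$. Concavity then gives $F'-F\ge\frac13\operatorname{tr}(X'(D'-D))\ge d_j/6$. ∎

The *seminorms of $Q$* are $z\mapsto\|Qz\|_\infty$ and, for each row $q$, $z\mapsto\sqrt\ell\,|\langle q,z\rangle|$. Such a seminorm $\nu$ is *violated* if $\mathbb E\,\nu(X^{-1/2}g)>1$.

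For a violated $\nu$, let $H\succeq0$ be the Hessian at 0 of the smooth convex function $y\mapsto\mathbb E\,\nu(y+X^{-1/2}g)$. Gaussian integration by parts, and the homogeneity of $\nu$, give
$$HX^{-1/2}=\mathbb E\big[\nabla\nu(X^{-1/2}g)\,g^T\big],\qquad \operatorname{tr}(HX^{-1})=\mathbb E\,\nu(X^{-1/2}g)>1.\tag{7}$$
A *row step* takes the largest $\eta$ with $\eta H\preceq A$, keeps $D$ fixed, and sets
$$B'=(A+\eta H)X^{-1}(A+\eta H).$$

**Lemma 3.2 (Row steps).** A row step satisfies $X\preceq X'\preceq2X$, $\;F'-F\ge\eta/3$, and $\det B'\ge4\det B$.

*Proof.* Multiplying $X,A,B,H$ on both sides by $D^{1/2}$, we may assume $D=I$. Then $A=X^2$ and $X'=B'^{1/3}$.

Put $\tilde A=A+\eta H$. Since $A\preceq\tilde A\preceq2A$, we have $X\preceq\tilde A^{1/2}\preceq\sqrt2X$. Hence $\tilde A^{3/2}\preceq B'\preceq\sqrt2\tilde A^{3/2}$, and taking cube roots gives
$$X\preceq\tilde A^{1/2}\preceq X'\preceq2^{1/6}\tilde A^{1/2}\preceq2X.$$
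By concavity and (7),
$$F'-F\ge\operatorname{tr}\tilde A^{1/2}-\operatorname{tr}A^{1/2}\ge\tfrac\eta2\operatorname{tr}(\tilde A^{-1/2}H)\ge\tfrac{\eta}{2\sqrt2}\ge\tfrac\eta3 .$$
Finally, the choice of $\eta$ gives $\det\tilde A\ge2\det A$. ∎

Call $Q$ *small* if $\omega(Q)\le1/40$ and $\gamma_2(Q)\le1/(40\sqrt\ell)$.

**Lemma 3.3 (Weighted cost).** Start from weights $D_0$ and $B=D_0^2$. Apply any sequence of weight increases, and of row steps for seminorms of prefixes of a small matrix $Q$. Then
$$F\le\tfrac1{24}\operatorname{tr}D+10\operatorname{tr}D_0.$$

*Proof.* Choose factorizations $Q=L_1R_1=L_2R_2$ with $\|R_i\|_{1\to2}\le1$, $\mathbb E\|L_1g\|_\infty\le1/30$ and $\|L_2\|_{2\to\infty}\le1/(30\sqrt\ell)$. Set
$$X_*=(I+R_1^TR_1+R_2^TR_2)/900,\qquad T=X_*^{-1/2}.$$
The diagonal entries of $X_*$ are at most $1/300$, and $T\preceq30I$. By (4), every seminorm used in a row step satisfies $\mathbb E\,\nu(Tg)\le1$.

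Consider $\Psi=\operatorname{tr}(TBT)^{1/2}=\|TAX^{-1/2}\|_{S_1}$. Initially $\Psi\le30\operatorname{tr}D_0$, and weight increases do not change it. In a row step, (7) gives
$$\|THX^{-1/2}\|_{S_1}=\max_{O\text{ orthogonal}}\mathbb E\langle\nabla\nu(X^{-1/2}g),TOg\rangle\le\mathbb E\,\nu(Tg)\le1,$$
because $\langle\nabla\nu(y),z\rangle\le\nu(z)$. So the step increases $\Psi$ by at most $\eta\le3(F'-F)$. Since $F$ never decreases, $\Psi\le30\operatorname{tr}D_0+3F$.

Hölder's inequality and the AM–GM inequality now give
$$F=\|D^{1/2}T^{-1}\cdot TB^{1/2}\|_{S_{2/3}}^{2/3}\le\big(\operatorname{tr}DX_*\big)^{1/3}\Psi^{2/3}\le\tfrac{16}3\operatorname{tr}(DX_*)+\tfrac16\Psi .$$
Thus $F\le\frac{16}{900}\operatorname{tr}D+5\operatorname{tr}D_0+F/2$, which implies the claim. ∎

## 4 Lower Bound for Online Query Release

Let $N$ be large and $\sqrt{\ln N}\le W\le N^{1/7}$. Put $k=\lfloor\log_8N\rfloor$, and let $b$ be the largest power of two not exceeding $W^2$. Then $b\le2^k$. We first need a small family of queries that permits reconstruction.

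**Lemma 4.1.** If $b$ divides $|S|$, there is a set $\Xi(S)\subseteq\{\pm1\}^S$ of size $O(2^b|S|^2)$ such that, for all $z\in\mathbb R^S$,
$$\max_{\xi\in\Xi(S)}\frac{\langle\xi,z\rangle}{\sqrt{|S|}}\ge\sqrt{\frac b3}\cdot\frac{\|z\|_1}{|S|}.$$

*Proof.* Split $z$ into $b$ blocks $z^1,\dots,z^b$ of equal length. Let $\zeta$ be a 4-wise independent uniform sign vector of that length, with support of size $O(|S|^2)$ [ABI86]. Let $\Xi(S)$ contain all vectors $(\pm\zeta,\dots,\pm\zeta)$. Comparing second and fourth moments gives $\mathbb E|\langle\zeta,z^i\rangle|\ge\|z^i\|_2/\sqrt3$. Therefore
$$\max_\xi\langle\xi,z\rangle\ge\sum_i\|z^i\|_2/\sqrt3\ge\|z\|_1\sqrt{b/(3|S|)}.\qquad∎$$

We use $8^k$ points of the universe, identified with $[4^k]\times\{\pm1\}^k$. All queries vanish on the other points. Define the vectors $\chi_{r,j}(i,\sigma)=\mathbf 1\{i=j\}\,\sigma_r$.

Choose sets $[4^k]=S_1\supset\dots\supset S_k$, each a uniformly random half of the previous one. In round $r=1,\dots,k$, the analyst asks the queries
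$$|S_r|^{-1/2}\sum_{j\in S_r}\xi_j\chi_{r,j},\qquad\xi\in\Xi(S_r).$$

**Lemma 4.2.** Every resulting matrix $Q$ has $\gamma_2(Q)\le4$ and $\omega(Q)\lesssim W$.

*Proof.* Let $s(j)=\max\{r:j\in S_r\}$. Give $R$ the rows $2^{-(s(j)-r)/4}\chi_{r,j}$, for all $r$ and $j\in S_r$. Each column has squared norm at most $\sum_{i\ge0}2^{-i/2}<4$.

At most a $2^{-i}$ fraction of $S_r$ has $s(j)-r=i$. Hence the coefficients that express a round-$r$ query in these rows have squared norm at most $\sum_i2^{-i}2^{i/2}<4$. This bounds $\gamma_2$. There are $2^{O(b+k)}$ queries, so (1) bounds $\omega$. ∎

**Theorem 1.2 (Main Lower Bound, Formal).** Let $N$ be sufficiently large, $\sqrt{\ln N}\le W\le N^{1/7}$, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/100$. Suppose that an online mechanism is $(\varepsilon,\delta)$-private for oblivious analysts. Suppose also that, for every dataset and every sequence in Lemma 4.2, its maximum error is at most $\alpha$ with probability at least $1/2$. Then
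$$\alpha\gtrsim\frac{W\sqrt{\log N\cdot\min\{\log(\varepsilon/\delta),\log N\}}}{\varepsilon}.$$

*Proof.* Set
$$p=\min\{\ln(\varepsilon/\delta),k/128\}\ge4,\qquad n_0=\lfloor p/(2\varepsilon)\rfloor,\qquad a=n_0\sqrt{k/(128p)}\ge n_0.$$
It suffices to derive a contradiction from $2\alpha\sqrt{3/b}\le a/16$.

Draw the entries of $h$ independently and uniformly from $\{n_0+1,\dots,n_0+M\}$, where $M$ is large. Run the mechanism on $h$ with the random queries above. Choose $j^*\in S_k$ and $\sigma^*\in\{\pm1\}^k$ uniformly.

*Reconstruction.* After round $r$, choose estimates $\hat z_{r,j}$ of $\langle\chi_{r,j},h\rangle$, for $j\in S_r$, that fit the answers of that round best in maximum norm. If the round is $\alpha$-accurate, Lemma 4.1 shows that their average absolute error is at most $2\alpha\sqrt{3/b}\le a/16$.

Put $Z_r=\hat z_{r,j^*}-\langle\chi_{r,j^*},h\rangle$. Given $h$, the sets $S_1,\dots,S_r$, and the answers through round $r$, the index $j^*$ is uniform in $S_r$. So the probability that round $r$ is accurate and $|Z_r|>a$ is at most $1/16$. By Markov's inequality, with probability at least $1/2-1/8=3/8$, at least $k/2$ rounds have $|Z_r|\le a$.

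*Two statistics.* Let $\operatorname{cl}$ denote clipping to $[-2a,2a]$, and define
$$T_0=\sum_r\sigma_r^*\operatorname{cl}(Z_r),\qquad T_1=\sum_r\sigma_r^*\operatorname{cl}(Z_r+n_0\sigma_r^*).$$
The signs $\sigma^*$ are independent of $Z$. Hoeffding's inequality gives
$$\Pr[T_0\ge kn_0/4]\le e^{-kn_0^2/(128a^2)}=e^{-p}.$$
The $r$-th term of $T_1$ equals
$$\tfrac12\big[\operatorname{cl}(Z_r+n_0)-\operatorname{cl}(Z_r-n_0)\big]+\tfrac12\sigma^*_r\big[\operatorname{cl}(Z_r+n_0)+\operatorname{cl}(Z_r-n_0)\big].$$
The first part is nonnegative, and equals $n_0$ when $|Z_r|\le a$. Applying Hoeffding's inequality to the second parts gives $\Pr[T_1\ge kn_0/4]\ge3/8-e^{-p}$.

*Privacy.* Let $h'$ be $h$ with $n_0$ copies of $(j^*,\sigma^*)$ removed. Then $T_1$ is the statistic $T_0$ with errors measured from $h'$ in place of $h$. Conditional on the sets and on $(j^*,\sigma^*)$, the laws of $h'$ and $h$ are within total variation distance $n_0/M$. So, if the mechanism were run on $h'$, the event $T_1\ge kn_0/4$ would have probability at most $e^{-p}+n_0/M$.

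Apply (5) and let $M\to\infty$. We obtain
$$3/8-e^{-p}\le e^{p/2}(e^{-p}+\delta/\varepsilon)\le2e^{-p/2},$$
which is false for $p\ge4$. ∎

## 5 Adaptive Private Query Release

We first build a procedure, called a *session*, that answers suitably normalized queries with constant error. It operates on $x=\kappa h$, for a public scale $\kappa>0$. The main algorithm rescales the queries and runs a sequence of sessions.

### 5.1 Individual Privacy Accounting

The data is accessed in two ways. All parameters of an access are determined by the queries and the results of earlier accesses.

- A *measurement* of $\Delta\succeq0$ releases $\Delta x+\mathcal N(0,\Delta)$. Its *cost* to the point $j$ is $\kappa^2\Delta_{jj}$.
- A *selection* has finitely many outcomes $o$, each with a weight $w_o>0$ and a vector $v_o$. It releases $o$ with probability proportional to $w_oe^{\langle v_o,x\rangle}$. Its cost to $j$ is $\kappa^2v_{o,j}^2$, for the outcome actually released.

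**Lemma 5.1.** Let $\delta\le1/2$ and $\varepsilon\le2\ln(1/\delta)$. If, on every execution, the total cost to each point is at most $\big(\varepsilon/(8\ln(1/\delta))\big)^2$, then the interaction is $(\varepsilon,\delta)$-differentially private.

This is a form of target charging [CL23]. A direct proof appears in Appendix A.

### 5.2 Sessions and Trials

A session has a parameter $\beta$ and consists of at most $\lceil\ell\rceil$ *phases*. The caller announces the start of each phase, and guarantees that the queries asked so far in that phase always form a small matrix. We set
$$C=201,\qquad\theta=\frac{\beta}{6N\ell},\qquad\bar u=\frac{3C_0^{2\ell}N}{\beta},$$
where $C_0\ge1$ is the absolute constant of Lemma 5.5. Note that $\ln\bar u=O(\ell)$. A *level* is a power of two in $[1,\Lambda]$, with $\Lambda$ specified in Section 5.3.

The session keeps the following state.

- Weights $u_j$, which start at 1 and persist across phases. We let $d_j$ be the least power of two with $d_j\ge u_j$. We write $U=\sum_ju_j$, and $U_0$ for its value at the start of the current phase.
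- The matrix $B$, and with it $X,A,F$ from (6).
- An estimate $\hat x$ of $x$.
- For each $j$ and each level $\lambda$, a *cache* $y_{j,\lambda}$ estimating $(Xx)_j$, marked valid or invalid.

At the start of a phase, set $B=D^2$, so that $X=I$. Measure $I$ to obtain $x_0$, set $\hat x=x_0$, and mark every cache invalid.

Whenever $u$ changes, we *reweight*. We recompute $D$, which replaces $X$ by some $X'\preceq X$. We measure $X-X'$, and subtract coordinate $j$ of the result from each cache $y_{j,\lambda}$. Finally, we invalidate all caches of every $j$ whose $d_j$ changed.

A correction whose vector has a large entry raises the corresponding weight by a large factor. The caches are used to pay for this. Define
$$f(s)=s+\tilde f(s),\qquad\tilde f(s)=\mathbf 1\{|s|>4\}\,e^{s^2/16}/s,$$
with $\tilde f(0)=0$. The function $f$ is odd and increasing, and
$$e^{s^2/16}-1\le sf(s).\tag{8}$$
For $|s|>4$, let $\lambda(s)$ be the power of two with $4\lambda(s)<|s|\le8\lambda(s)$.

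> **Algorithm 1: $\mathsf{Trial}(v,\lambda,\pi)$**
>
> *Requires:* $\pi>0$, $|v|_X\le1$, all $X_{jj}\le1$, and all caches below level $\lambda$ valid.
>
> 1. Set $\phi_0=\lambda v$. While $\|\phi_i\|_\infty>\theta$, set
> $$\psi_i=Df(\phi_i),\qquad c_i=\langle\psi_i,\phi_i\rangle,\qquad\tau_i=\frac{c_i}{\psi_i^TX\psi_i},\qquad\phi_{i+1}=\phi_i-\tau_iX\psi_i,$$
> with $f$ applied entrywise. Let $\phi_n$ be the last vector.
> 2. Compute estimates $a_i$ of $\langle\phi_i,x\rangle$ by $a_n=\langle\phi_n,x_0\rangle$ and
> $$a_i=a_{i+1}+\tau_i\Big(\phi_i^TDX\hat x+\sum_{j:\,|\phi_{ij}|>4}d_j\tilde f(\phi_{ij})\,y_{j,\lambda(\phi_{ij})}\Big).$$
> 3. For $\sigma=\pm1$, let $G_{i,\sigma}=\sigma(\langle\phi_i,x\rangle-a_i)-C|\phi_i|_X^2$. Draw one outcome with probability proportional to its weight. The outcome *accept* has weight 1. For $0\le i<n$, the *correction* $(i,\sigma)$ has weight $\pi\tau_ie^{G_{i,\sigma}}$.
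> 4. On *accept*, return $a_0/\lambda$. On $(i,\sigma)$, add $\sigma X^{-1}\phi_i$ to $\hat x$, multiply each $u_j$ by $e^{\phi_{ij}^2/16}$, and reweight.

The trial is well defined. Expanding the square gives
$$|\phi_{i+1}|_X^2=|\phi_i|_X^2-\tau_ic_i.\tag{9}$$
With $s=\|\phi_i\|_\infty$, we have $c_i\ge sf(s)$ and $\psi_i^TX\psi_i\le\|\psi_i\|_1^2\le(f(s)\operatorname{tr}D)^2$. So each decrease in (9) is at least $(\theta/\operatorname{tr}D)^2$, and step 1 terminates. By (3) and (9), $\|\phi_i\|_\infty\le\lambda$, so step 2 uses only caches below level $\lambda$. Step 3 is a selection with vectors $0$ and $\sigma\phi_i$.

### 5.3 Online Chaining

An *epoch* is a maximal part of a phase during which $B$ and $D$ are unchanged. Each epoch keeps its own list of queries $q_1,q_2,\dots$, indexed locally in this subsection, with masses $\mu_1,\mu_2,\dots$. It also has a root $q_0=0$ of mass $\mu_0=1$.

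A query is listed only when no seminorm of the phase's query matrix is violated. In particular, every listed query has $|q|_X\le r_0:=2/\sqrt\ell$. Put $r_k=2^{-k}r_0$, and let $K$ be the least positive integer with $r_K\le\theta$.

When $q_t$ is listed, define $\mathcal B_0=\{0\}$ and
$$\mathcal B_k=\{1\le s\le t:|q_s-q_t|_X\le r_k\}\quad(1\le k\le K),\qquad I_t=\sum_{k=1}^Kr_k\sqrt{\ln_+\frac1{\mu(\mathcal B_k)}},$$
where $\ln_+=\max(\ln,0)$. Give $q_t$ the least mass $\mu_t\ge0$ for which $I_t\le C_1$, where $C_1$ is a sufficiently large absolute constant. This mass exists, because $I_t\in[0,\infty]$ is continuous and nonincreasing in $\mu_t$, and vanishes at $\mu_t=1$.

**Lemma 5.2 (Greedy masses).** In every epoch, $\sum_{s\ge1}\mu_s\le1$.

*Proof.* Suppose the sum first exceeds 1 at index $t$, and lower $\mu_t$ until the sum equals 1. Every $s\ge1$ of positive mass then has $I_s\ge C_1$.

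Apply Theorem 2.1 to $\{q_1,\dots,q_t\}$ with the norm $|\cdot|_X$. The expected maximum is at most 1, because no seminorm is violated. Let $m_n(s)$ be the total mass of the indices $1\le s'\le s$ with $q_{s'}\in P_n(q_s)$.

Within one cell, the indices with $m_n(s)<z$ have total mass at most $z$. Hence the indices with $m_n(s)<2^{-n-2}2^{-2^n}$ have total mass at most $2^{-n-2}$. These bounds sum to $1/2$ over $n\ge0$. So some index $s$ of positive mass satisfies $\ln(1/m_n(s))\le2^{n+2}$ for all $n$.

For this $s$, let $n(k)$ be the least $n$ with $\operatorname{diam}P_n(q_s)\le r_k$. When $q_s$ was listed, its ball of radius $r_k$ had mass at least $m_{n(k)}(s)$. For $n\ge1$, the radii with $n(k)=n$ sum to at most $2\operatorname{diam}P_{n-1}(q_s)$. Therefore
$$I_s\le\sum_kr_k2^{1+n(k)/2}\le2r_0+\sum_{n\ge1}2^{2+n/2}\operatorname{diam}P_{n-1}(q_s)=O(1).$$
This is a contradiction when $C_1$ is large enough. ∎

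To answer $q_t$, let $\lambda_k$ be the least power of two with $\lambda_k^2\ge\ell+\ln(1/\mu(\mathcal B_k))$. Since $I_t\le C_1$, we have $\lambda_k\le\Lambda:=2(\sqrt\ell+C_1/r_K)$. Put $J=3N\log_2(2\bar u)$.

The query *needs* the *request* $(s,s',k,\lambda_k)$ for each $1\le k\le K$ and each $s\in\mathcal B_{k-1}$, $s'\in\mathcal B_k$ of positive mass. A request $(s,s',k,\lambda)$ is served by calling
$$\mathsf{Trial}\Big(\frac{q_{s'}-q_s}{3r_k},\ \lambda,\ \frac{U_0\,\mu_s\mu_{s'}}{4JK\lambda}\Big).$$
The first argument has $|\cdot|_X$-norm at most 1 by the triangle inequality. An accepted answer $\operatorname{ans}(s,s',k,\lambda)$ is stored and reused for the rest of the epoch.

Let $\bar q_k$ be the $\mu$-weighted mean of the queries in $\mathcal B_k$. Following the decomposition $q_t=(q_t-\bar q_K)+\sum_{k=1}^K(\bar q_k-\bar q_{k-1})$, the answer to $q_t$ is
$$\langle q_t-\bar q_K,x_0\rangle+\sum_{k=1}^K3r_k\sum_{s\in\mathcal B_{k-1},\,s'\in\mathcal B_k}\frac{\mu_s\mu_{s'}}{\mu(\mathcal B_{k-1})\mu(\mathcal B_k)}\operatorname{ans}(s,s',k,\lambda_k).\tag{10}$$

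> **Algorithm 2: Answering a query $q$ in a session**
>
> Repeatedly perform the first applicable step.
>
> 1. If some $X_{jj}>1$, double $u_j$ and reweight.
> 2. If a seminorm of the phase's query matrix (including $q$) is violated, perform a row step, changing $X$ to $X'$. Measure $\Delta=X'-X$, with result $z$. Set $\hat x\gets X'^{-1}(X\hat x+z)$, and add $z_j$ to each cache $y_{j,\lambda}$. Multiply each $u_j$ by $e^{\Delta_{jj}}$ and reweight.
> 3. If a cache is invalid, choose an invalid $y_{j,\lambda}$ of least level and call $\mathsf{Trial}(Xe_j,\lambda,d_j/\lambda)$. If the trial accepts, store its answer in the cache and mark the cache valid.
> 4. List $q$ in the current epoch, if this has not been done. If a needed request has no stored answer, run one trial for it. Otherwise return (10).
>
> *Cap.* In every trial, delete the corrections that would make some $u_j$ exceed $\bar u$. If step 1 or 2 would make some $u_j$ exceed $\bar u$, stop the session without performing that step, and answer its remaining queries by 0.

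The call in step 3 is legal because $|Xe_j|_X^2=X_{jj}\le1$.

**Lemma 5.3 (Deterministic bounds).** Each phase has at most $J$ epochs, and each query is answered after finitely many steps. The total cost of a session to any point is $O(\kappa^2\ell)$.

*Proof.* The matrix $D$ changes at most $N\log_2(2\bar u)$ times. Before a row step, all $X_{jj}\le1$, so Hadamard's inequality gives $\det B=(\det X)^3(\det D)^2\le(2\bar u)^{2N}$. A phase starts with $\det B\ge1$. By Lemma 3.2, it therefore has at most $1+N\log_2(2\bar u)$ row steps. This bounds the number of epochs.

Every correction multiplies some $u_j$ by at least $e^{\theta^2/16}$, so there are finitely many corrections. Within an epoch, a query needs only finitely many accepted trials. Hence each query is answered.

For the cost, divide by $\kappa^2$ and fix $j$. Each phase's first measurement costs 1. A row step costs the increase in $\ln u_j$, and a correction costs 16 times that increase. Since $X_{jj}$ starts a phase at 1 and stays positive, the reweightings of a phase cost at most 1 plus the cost of its row steps. The total is at most $2\lceil\ell\rceil+16\ln\bar u=O(\ell)$. ∎

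### 5.4 Accuracy of a Session

For the analysis we use a *relaxed session*, which ignores the cap rule. It stops immediately after some $u_j$ exceeds $\bar u$. It also stops if a phase begins with $\|x-x_0\|_1>1/\theta$. A capped trial can be sampled by drawing from the uncapped distribution and redrawing deleted outcomes. So the two sessions can be coupled to agree unless the relaxed one stops for one of these reasons.

Fix a phase of the relaxed session, and define
$$S=X(x-\hat x),\qquad\Phi=S^TDS=(x-\hat x)^TA(x-\hat x).$$
For a valid cache, let $\xi_{j,\lambda}=(Xx)_j-y_{j,\lambda}$ be its error. Let $V_{j,\lambda}$ be the sum of $\Delta_{jj}$ over the measurements made since it was validated. Its potential is
$$\Theta_{j,\lambda}=\frac{d_j}\lambda\cosh(\lambda\xi_{j,\lambda})\exp\big(-C\lambda^2-\lambda^2V_{j,\lambda}/2\big).$$
Invalid caches have potential 0.

Each measurement adds fresh $\mathcal N(0,\Delta_{jj})$ noise to $\xi_{j,\lambda}$, so it preserves the expectation of $\Theta_{j,\lambda}$. While the cache stays valid, $u_j$ grows by a factor less than 2, so row steps contribute at most $\ln2$ to $V_{j,\lambda}$. Reweightings contribute at most $1+\ln2$, because $X_{jj}\le1$ at validation. Thus $V_{j,\lambda}\le4$, and every valid cache satisfies
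$$\Theta_{j,\lambda}\ge\frac{d_j}{2\lambda}\exp\big(\lambda|\xi_{j,\lambda}|-(C+2)\lambda^2\big).\tag{11}$$

We also track three sums over the phase so far.

- $\mathcal C$ is the sum of $c_i$ over the corrections made.
- $\Pi$ is the sum of $\pi$ over all accepted trials.
- $\mathcal E$ is the sum of $\pi\exp(\lambda|\operatorname{ans}-\langle v,x\rangle|-C\lambda^2)$ over the accepted trials that served requests.

**Lemma 5.4 (Potential).** Along the steps of a phase of the relaxed session,
$$M=\tfrac12\Phi+\sum_{j,\lambda}\Theta_{j,\lambda}+100\,\mathcal C+\mathcal E-\tfrac12F-6\Pi$$
is a supermartingale.

*Proof.* By Lemma 3.1, reweighting does not increase $\Phi$ or decrease $F$. It does not increase the cache potentials in expectation. A row step subtracts $\mathcal N(0,\Delta)$ noise from $S$. This increases $\Phi$ by $\operatorname{tr}(D\Delta)=F'-F$ in expectation, which the term $-F/2$ cancels. It remains to consider a trial.

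Write $E_i=\langle\phi_i,x\rangle-a_i$. By (9) and the definition of $a_i$,
$$G_{i,\sigma}-G_{i+1,\sigma}=\tau_i\,b_{i,\sigma},\qquad b_{i,\sigma}:=\sigma\phi_i^TDS+\sigma\!\!\sum_{j:\,|\phi_{ij}|>4}\!\!d_j\tilde f(\phi_{ij})\,\xi_{j,\lambda(\phi_{ij})}-Cc_i .$$

*Corrections.* We claim that the correction $(i,\sigma)$ changes $M$ by at most $-b_{i,\sigma}$, in expectation over the reweighting noise.

Consider an entry $s=\phi_{ij}$ with $|s|>4$, and put $\lambda'=\lambda(s)$ and $\xi=\xi_{j,\lambda'}$. The correction more than doubles $u_j$, so it removes $\Theta_{j,\lambda'}$ from $M$. Using $4\lambda'<|s|\le8\lambda'$, the inequality $z\le e^z$, and (11),
$$d_j|\tilde f(s)|\Big(|\xi|-\frac C2|s|\Big)\le\frac{d_j}{4\lambda'^2}\exp\big(\lambda'|\xi|-(2C-4)\lambda'^2\big)\le\Theta_{j,\lambda'}.$$
Sum over these entries, and use $\sum_jd_j\phi_{ij}\tilde f(\phi_{ij})\le c_i$. The removed cache potentials total at least
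$$\sigma\sum_{j:\,|\phi_{ij}|>4}d_j\tilde f(\phi_{ij})\,\xi_{j,\lambda(\phi_{ij})}-\frac C2c_i .$$
The correction also replaces $S$ by $S-\sigma\phi_i$ before reweighting. This changes $\Phi/2$ by at most $-\sigma\phi_i^TDS+c_i/2$. Finally, it adds $c_i$ to $\mathcal C$. Since $C/2+1/2+100=C$, the claim follows.

*Acceptance.* An accepted trial either creates a cache potential or adds a term to $\mathcal E$. In both cases it changes $M$ by at most $\pi(e^{|E_0|-C\lambda^2}-6)$.

*Averaging.* Convexity gives $e^y(y-y')\ge e^y-e^{y'}$. Therefore
$$\sum_{\sigma}\sum_{i<n}\pi\tau_ie^{G_{i,\sigma}}b_{i,\sigma}\ \ge\ \pi\sum_\sigma\big(e^{G_{0,\sigma}}-e^{G_{n,\sigma}}\big)\ \ge\ \pi\big(e^{|E_0|-C\lambda^2}-6\big).$$
The last step uses $|\phi_0|_X\le\lambda$ and $G_{n,\sigma}\le\theta\|x-x_0\|_1\le1$. So the changes in $M$, multiplied by the weights of their outcomes, have a nonpositive sum. ∎

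**Lemma 5.5 (One phase).** There is an absolute constant $C_0$, not depending on the choice of $\bar u$, with the following property. Conditional on the history before a phase of the relaxed session, the final values in that phase satisfy $\mathbb E[U+\mathcal E]\le C_0U_0$.

*Proof.* Step 1 of Algorithm 2 increases $U$ by at most $d_j\le6(F'-F)$. A row step has $\Delta_{jj}\le1$, so it increases $U$ by at most $2\operatorname{tr}(D\Delta)=2(F'-F)$. By (8), a correction increases $U$ by at most $c_i$. Hence $U\le U_0+6F+\mathcal C$.

Lemma 3.3 and $d_j\le2u_j$ give $F\le U/12+20U_0$. Combining these bounds,
$$U\le2\mathcal C+242U_0.\tag{12}$$

Each cache is validated at most once for each value of $d_j$, and $\sum_\lambda1/\lambda\le2$. So caches contribute at most $4\operatorname{tr}D\le8U$ to $\Pi$. Each request is accepted at most once per epoch. By Lemma 5.2 and the bound on epochs in Lemma 5.3, requests contribute at most $U_0$. With (12), this gives
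$$\tfrac12F+6\Pi\le49U+16U_0\le98\,\mathcal C+O(U_0).$$

It follows that $M\ge2\mathcal C+\mathcal E-O(U_0)$ at all times. Initially, $\mathbb EM\le\frac12\mathbb E\Phi=\frac12\operatorname{tr}D\le U_0$. Lemma 5.4 now gives $\mathbb E[2\mathcal C+\mathcal E]=O(U_0)$ after any fixed number of steps, with the process frozen once the phase ends. Monotone convergence and (12) finish the proof. ∎

**Theorem 5.6 (Accuracy of a session).** For every $x$ and every adaptive caller, with probability at least $1-\beta$, all answers of the session have error $O(1)$.

*Proof.* The relaxed session has at most $2\ell$ phases. By Markov's inequality, each of the following events has probability at most $\beta/3$.

- Some phase begins with $\|x-x_0\|_1>1/\theta$. Here we use $\mathbb E\|x-x_0\|_1\le N$.
- At some time $U>\bar u$. By Lemma 5.5, the final value of $U$ has expectation at most $C_0^{2\ell}N$.
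- Some phase has $\mathcal E>6\ell C_0U_0/\beta$.

Suppose that none of them occurs. Then the actual session agrees with the relaxed one.

Consider an answer (10). By (3), $\|q_t-\bar q_K\|_\infty\le\theta$, so the first term has error at most 1. Let $e_k$ be the weighted average of the absolute errors of the stored answers used at scale $k$. By Jensen's inequality and the definition of $\mathcal E$,
$$\exp(\lambda_ke_k-C\lambda_k^2)\le\frac{4JK\lambda_k\,\mathcal E/U_0}{\mu(\mathcal B_{k-1})\mu(\mathcal B_k)}\le\frac{e^{O(\ell)}}{\mu(\mathcal B_k)^2}\le e^{O(\lambda_k^2)}.$$
Thus $e_k\lesssim\lambda_k$. The total error is at most
$$1+\sum_k3r_ke_k\lesssim1+r_0\sqrt\ell+I_t=O(1).\qquad∎$$

### 5.5 The Main Algorithm

It remains to normalize the queries without knowing their eventual scale.

> **Algorithm 3: Online Query Release**
>
> 1. On receiving $q_t$, let $\Gamma_t$ be $\omega(Q_t)+\sqrt\ell\,\gamma_2(Q_t)$, rounded up to an integer power of two. Begin a new phase if $t=1$ or $\Gamma_t\ne\Gamma_{t-1}$.
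> 2. Group the phases into sessions of $\lceil\ell\rceil$ consecutive phases. Session $s$ has parameter $\beta_s$ and runs on $x=\kappa_sh$, where
> $$\beta_s=\frac{\beta}{2s^2},\qquad\ell_s=\ln\frac N{\beta_s},\qquad\kappa_s=\frac{a_c\,\varepsilon}{s^{(1+c)/2}\sqrt{\ell_s}\,\ln(1/\delta)},$$
> and $a_c>0$ is sufficiently small in terms of $c$.
> 3. Put $z_t=40\,\Gamma_t\sqrt{\ell_s/\ell}$. Submit $q_t/z_t$ to the current session, and release its answer multiplied by $z_t/\kappa_s$.

**Theorem 1.1 (Main Upper Bound, Formal).** Let $c>0$, $\beta,\delta\in(0,1/2]$ and $0<\varepsilon\le2\ln(1/\delta)$. Algorithm 3 is $(\varepsilon,\delta)$-differentially private for adaptive analysts. For every dataset and every adaptive analyst, with probability at least $1-\beta$, simultaneously for all $t\ge1$,
$$|o_t-\langle q_t,h\rangle|=O_c\!\left(\rho_t^{\frac12+c}\cdot\frac{\ln(1/\delta)}\varepsilon\left[\omega(Q_t)\sqrt{\ln\frac N\beta}+\gamma_2(Q_t)\ln\frac N\beta\right]\right),$$
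where
$$\rho_t=1+\log_N\frac{\max_{i\le t}\|q_i\|_\infty}{\|q_1\|_\infty}.$$
For counting queries, $\rho_t=1$.

*Proof.* Neither $\omega$ nor $\gamma_2$ increases when rows are deleted. So the rescaled queries of each phase form a small matrix for the parameter $\ell_s$.

By Lemma 5.3, the total cost to any point is
$$O\Big(\sum_s\kappa_s^2\ell_s\Big)=O\Big(\frac{a_c^2\varepsilon^2}{\ln^2(1/\delta)}\sum_ss^{-1-c}\Big).$$
For small enough $a_c$, Lemma 5.1 gives privacy.

Since $\sum_s\beta_s\le\beta$, Theorem 5.6 applies to all sessions at once with probability at least $1-\beta$. A query in session $s$ then has error $O(z_t/\kappa_s)$. Using $\ell_s/\ell\le1+\ln(2s^2)$, this is
$$O_c\big(s^{\frac12+c}\,\Gamma_t\sqrt\ell\,\ln(1/\delta)/\varepsilon\big).$$

It remains to bound $s$. We have $\Gamma_1\ge\sqrt\ell\,\|q_1\|_\infty$, while the factorization with $R=I$ gives $\Gamma_t\le4N\sqrt\ell\max_{i\le t}\|q_i\|_\infty$. So at most $O(\rho_t\log N)$ phases have begun by time $t$. Hence $s=O(\rho_t)$. ∎

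Some dependence on the range of query magnitudes is unavoidable for general real-valued queries; see [NTU26, Section 5].

### 5.6 Comparison with Arbitrary Offline Mechanisms

Let $\operatorname{opt}_{\varepsilon,\delta}(Q)$ be the infimum of those $\alpha$ for which some offline $(\varepsilon,\delta)$-private mechanism has maximum error at most $\alpha$, with probability at least $9/10$, on every dataset of every size. Define the hereditary discrepancy
$$\operatorname{herdisc}(Q)=\max_{S\subseteq[N]}\ \min_{\sigma\in\{\pm1\}^S}\|Q_S\sigma\|_\infty,$$
where $Q_S$ consists of the columns in $S$.

Dadush, Nikolov, Talwar and Tomczak-Jaegermann [DNTT18] show that, for vectors in any $n$-dimensional normed space, the best Gaussian factorization bound exceeds their hereditary discrepancy by a factor $O(\log^{5/2}2n)$. Applied to the column space of $Q$ with the maximum norm, this says
$$\omega(Q)\lesssim\log^{5/2}N\cdot\operatorname{herdisc}(Q).\tag{13}$$

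**Corollary 5.7.** If $\varepsilon\le1$ and $\delta\le\varepsilon/100$, then the error in Theorem 1.1 is
$$O_c\big(\rho_t^{\frac12+c}\log(1/\delta)\log(N/\beta)\log^{7/2}N\big)\cdot\operatorname{opt}_{\varepsilon,\delta}(Q_t).$$

*Proof.* We use the reconstruction argument of [MN12]. Take an offline mechanism for $Q$ with error $\alpha$. Fix a nonempty $S\subseteq[N]$, and put $n_0=\lfloor1/\varepsilon\rfloor$. Run the mechanism on $n_0z$, for a uniform $z\in\{0,1\}^S$, and let $\hat z\in\{0,1\}^S$ fit its answers best.

By (5), this procedure is $(1,0.03)$-private in each bit of $z$. So each bit of $\hat z$ is wrong with probability at least $0.97/(1+e)>1/4$. The mechanism fails with probability at most $1/10$. Hence, for some outcome, the vector $z-\hat z\in\{-1,0,1\}^S$ has at least $0.15|S|$ nonzero entries and satisfies $\|Q_S(z-\hat z)\|_\infty\le2\alpha/n_0$.

Repeating the argument on the zero entries gives $\operatorname{herdisc}(Q)\lesssim\varepsilon\alpha\log N$. Now combine (13), (1) and Theorem 1.1. ∎

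## Appendix A: Additional Proofs

*Proof of Lemma 5.1.* Fix the analyst's randomness, and neighbors $h$ and $h'=h\pm e_j$. We prove privacy for the sequence of results of all accesses, of which the transcript is a function. Put $p=2\ln(1/\delta)/\varepsilon\ge1$.

For one access, let $Y$ be the log-likelihood ratio of its result under $h$ against $h'$, and let $a^2$ be its cost to $j$. We claim that, under $h$ and conditional on the past,
$$\mathbb E\,e^{pY-3p^2a^2}\le1.\tag{14}$$

For a measurement, $Y\sim\mathcal N(a^2/2,a^2)$. So $\mathbb Ee^{pY}=e^{p(p+1)a^2/2}$, and (14) holds.

For a selection, take $a=\pm\kappa v_{o,j}$, with the same sign as in $h'$. Then $Y=-a+\ln\mathbb Ee^a$. Every outcome can occur, so the cost assumption gives $|pa|\le1/4$ for all outcomes. For $|s|\le1/4$, we have $e^s\le1+s+s^2$ and $e^{-s-3s^2}\le1-s-s^2$. With $y=\mathbb E[pa+p^2a^2]$, Jensen's inequality gives
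$$\mathbb Ee^{pY-3p^2a^2}=(\mathbb Ee^a)^p\,\mathbb Ee^{-pa-3p^2a^2}\le\mathbb Ee^{pa}\;\mathbb Ee^{-pa-3p^2a^2}\le(1+y)(1-y)\le1.$$

Iterate (14) over any finite number of accesses. Since $p^2\sum a^2\le1/16$, we get $\mathbb Ee^{p\sum Y}\le e^{3/16}$. By Markov's inequality,
$$\Pr\Big[\sum Y>\varepsilon\Big]\le e^{3/16}\delta^2\le\delta.$$
This proves $(\varepsilon,\delta)$-privacy for every finite prefix. The bound extends to the infinite sequence by approximating events with events that depend on finite prefixes. ∎
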